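# VABA: Viscosity-based Accelerated Bundle Algorithm for Regularized Multitask Learning with the Optimal Rate $N^{-9/4}$

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many learning problems come in families. A splice-site classifier, for instance, is needed for each of several organisms, and some sequence features matter for all of them while others matter for only one. Multitask learning trains such predictors together and uses a penalty to select the common features.

Consider $T$ tasks. Task $t$ has coefficients $w_t\in\mathbb R^d$ for the shared features and task-specific coefficients $v_t\in\mathbb R^{d'}$. The latter may be an intercept, weights of private covariates, or a sparse correction as in the dirty model [8]. Let $x_t=(w_t,v_t)$, and let $W$ be the matrix with columns $w_t$ and rows $W^i$. The training problem is to minimize $F=g+h$, where

$$g(x)=\sum_{t=1}^T g_t(x_t),\qquad h(x)=\rho\|W\|_{2,1}+\lambda\sum_{t=1}^T\|v_t\|_1,\qquad \|W\|_{2,1}=\sum_{i=1}^d\|W^i\|. \tag{1.1}$$

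Here $\rho,\lambda\ge0$, and each loss $g_t$ is convex with an $L$-Lipschitz gradient in the Euclidean norm $\|\cdot\|$. We assume that $F$ has a minimizer in

$$\mathcal B=\Big\{x:\ \|W\|_{2,1}\le R,\ \ \sum_t\|v_t\|_1^2\le R^2\Big\}. \tag{1.2}$$

With $d'=0$ and squared losses, (1.1) is the multitask lasso.

The standard methods for (1.1) are accelerated proximal gradient algorithms [5, 10], whose error after $N$ gradient evaluations is $O(LR^2/N^2)$. In [1], a viscosity step was combined with acceleration. The resulting algorithm, VAGA, showed a steeper convergence curve on multitask data, and the proof of a better rate was left open. This raises the question of what the best possible rate for multitask learning is.

For one task, the answer was found recently. Ouyang [17] obtained the rate $LR^2/N^3$ for quadratics on an $\ell_1$ ball. Martínez-Rubio et al. [12] and Loginov et al. [11] obtained it, up to logarithms, for all smooth convex functions. Summing such bounds over unrelated tasks produces the second quantity in (1.2).

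For coupled tasks, these techniques treat $x$ as one vector of $\ell_1$ norm $O(\sqrt T R)$. This gives $TLR^2/N^3$, which is no improvement once $T\ge N$. In fact $\mathcal B$ contains a $T$-dimensional Euclidean ball of radius $R$. For large $T$, a method that regards $g$ as an arbitrary smooth function therefore cannot beat $N^{-2}$ in the worst case [15, 16]. Any improvement must use the fact that the loss separates over tasks.

### 1.1 Contributions

Let $\varepsilon$ be the target accuracy and $K=LR^2/\varepsilon$. A *round* evaluates every $g_t$ and its gradient once. Our results are the following.

- We propose a viscosity-based accelerated bundle algorithm (VABA) that solves (1.1) in $\widetilde O(K^{4/9})$ rounds. The bound is independent of $T$, $d$, $d'$, $\rho$ and $\lambda$, and $\widetilde O$ hides only powers of $\log K$ (Theorem 4.6).
- We prove a matching lower bound for all randomized algorithms and every $T$ (Theorem 5.1). Up to powers of $\log N$, the optimal worst-case error after $N$ rounds is
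$$LR^2\,\min\Big\{\frac{T}{N^{3}},\ \frac1{N^{9/4}}\Big\}. \tag{1.3}$$
The price of joint training thus grows linearly in $T$ until $T\approx N^{3/4}$ and then stops growing.
- For the $\ell_{2,1}$-regularized regression and classification problems of [1], we show that $\widetilde O(K^{1/3})$ products with the data matrices suffice. This is the rate $N^{-3}$ for any number of tasks (Theorem 5.2).

These are results on oracle complexity. Operations that do not access the losses, including Gaussian averages and explicitly given convex programs, are performed exactly and are not counted. We make no claim about running time or about the rate of VAGA itself.

### 1.2 Outline

Section 2 fixes the oracle model and recalls four standard facts. Section 3 presents VABA, and Section 4 analyzes it. Section 5 proves the lower bound and treats the applications. Section 6 concludes.

## 2 Preliminaries

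### 2.1 Oracle Model and Notation

An algorithm knows $L,R,\rho,\lambda,\varepsilon$ and the dimensions. In each round it chooses any point $x$ and receives $g_t(x_t)$ and $\nabla g_t(x_t)$ for all $t$. It must return an *$\varepsilon$-solution*, that is, a point $y$ with $F(y)\le\min F+\varepsilon$. A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz.

We assume $K\ge1$ and put

$$\Lambda=\Lambda_0+2\log K,\qquad p=1+1/\Lambda .$$

We write $a\lesssim b$ if $a\le\Lambda^Cb$ for an absolute constant $C$. The absolute constant $\Lambda_0\ge8$ is fixed last, so large that each bound of the form $a\lesssim e^{2\Lambda/3}$ occurring below implies $a\le e^\Lambda$. Note that $K^{4/3}\le e^{2\Lambda/3}$.

### 2.2 Basic Facts

For a convex function $f$ and a chosen $u\in\partial f(x)$, the Bregman distance is $D_f(x',x)=f(x')-f(x)-\langle u,x'-x\rangle\ge0$.

**(F$_1$)** The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [4]. Also $\|\cdot\|\le\|\cdot\|_p\le\|\cdot\|_1$.

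**(F$_2$)** If $x$ minimizes a sum $f=\sum_jf_j$ of finite convex functions over a convex set, then subgradients can be chosen so that $f(x')-f(x)\ge\sum_jD_{f_j}(x',x)$ for all $x'$ in that set.

**(F$_3$)** If $f$ is convex and $\beta$-smooth, then $\frac1{2\beta}\|\nabla f(x')-\nabla f(x)\|^2\le D_f(x',x)\le\frac\beta2\|x'-x\|^2$.

**(F$_4$)** By Minkowski's inequality, $\sum_t\|w_t\|_1^2\le\|W\|_{2,1}^2$.

## 3 VABA

We first describe a general scheme, which will be used both for the joint problem and inside each task. We then specialize it to (1.1).

### 3.1 The General Scheme

In this subsection $g$ is any convex $\beta$-smooth function, $h$ is a known finite convex function, $F=g+h$, and $\mathcal B$ is compact and convex. The scheme stores a point $y$ and a *model* $m\le g$, which is a maximum of finitely many affine functions. The quantity

$$\operatorname{gap}(m,y)=F(y)-\min_{\mathcal B}(m+h)$$

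bounds $F(y)-\min_{\mathcal B}F$ from above. Initially $m$ is the tangent of $g$ at $0$ and $y$ minimizes $m+h$ over $\mathcal B$, so the gap is at most $\frac\beta2\max_{\mathcal B}\|x\|^2$. As in accelerated level methods [9], a *stage* starts with gap at most $\Gamma$ and ends as soon as the gap is at most $\Gamma/2$.

A stage uses the following data:

- an integer $n$ with $2\le n\le e^\Lambda$;
- a finite strictly convex function $\psi$ with $0\le\psi\le\Gamma/16$ on $\mathcal B$;
- finitely many finite convex functions $a_i\ge0$ with $\sum_ia_i\le A$ on $\mathcal B$.

Let $\sigma=\Gamma/(16A)$, let $\chi(s)$ be $\frac12+\frac s{2\Lambda}$ clipped to $[0,1]$, and let $\zeta$ be a standard Gaussian vector. Define

$$x_m(\zeta)=\operatorname*{argmin}_{x\in\mathcal B}\Big\{m(x)+h(x)+\psi(x)+\sigma\sum_i\chi(\zeta_i)a_i(x)\Big\}. \tag{3.1}$$

The last two terms form a viscosity term in the sense of [3], which vanishes as $\Gamma\to0$. Let $P_m(\zeta)$ be the optimal value in (3.1). The *potential* is $P(m)=\mathbb EP_m(\zeta)$, and the *center* is $z_m=\mathbb Ex_m(\zeta)$. Such Gaussian averages are variants of the Steiner point [6] and of the regularized center of [13]. By Jensen's inequality,

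$$\min_{\mathcal B}(m+h)\le(m+h)(z_m)\le\mathbb E(m+h)(x_m)\le P(m)\le\min_{\mathcal B}(m+h)+\Gamma/8. \tag{3.2}$$

Acceleration enters through the function

$$\tilde g(x)=n\Big[g\big((1-\tfrac1n)y+\tfrac1nx\big)-(1-\tfrac1n)g(y)\Big].$$

It is convex and $(\beta/n)$-smooth, and $\tilde g\le g$.

A *step* chooses a point $u$, takes the tangent $\ell$ of $\tilde g$ at $u$, and replaces $m$ by $m'=\max\{m,\ell\}$. If $P(m')-P(m)>\Gamma/n$, the step is *null* and $y$ is kept. Otherwise the step is *serious*: it chooses a point $s$ and replaces $y$ by $(1-\frac1n)y+\frac1ns$. We shall choose $u$ and $s$ so that every serious step satisfies

$$\tilde g(s)+h(s)\le\mathbb E(m'+h)(x_{m'})+\Gamma/8. \tag{3.3}$$

### 3.2 The Multitask Step

We return to (1.1). With a sufficiently large absolute constant $C_1$, set

$$n=\lceil\Lambda^{C_1}K^{1/3}\rceil,\qquad \tau=\frac Rn,\qquad J=10^5\Lambda^2,\qquad \mu=\frac{n\varepsilon}{24JR^2}.$$

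We take $a_i(x)=\|W^i\|$ and $A=R$. There is thus one Gaussian variable per feature, however many tasks there are. With $\varphi(r)=\int_0^r\log(1+s/\tau)\,ds$, let

$$\psi(x)=\frac{\Gamma}{64\Lambda R}\sum_i\varphi(\|W^i\|)+\frac\Gamma{32R^2}\sum_t\|v_t\|_p^2 .$$

Since $\varphi(r)\le r\log(1+n)\le2\Lambda r$ for $r\le R$, we have $\psi\le\Gamma/16$ on $\mathcal B$.

Let $\theta_i=\mathbb Ea_i(x_m)$ be the mean norm of row $i$. Define

$$S=\begin{cases}\{i:\theta_i>\tau\}&\text{if }\rho\le LRK^{-2/3}\quad(\text{weak penalty}),\\ \emptyset&\text{otherwise}\quad(\text{strong penalty}).\end{cases}$$

The rows in $S$ and all the $v_t$ are the *local* coordinates. The other rows are *frozen*. We shall see that the center hardly moves on the frozen rows, while the local coordinates are coupled weakly enough to be left to the individual tasks.

To decouple the local coordinates, we use the quadratic majorant of the norm, as in [2]:

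$$q(x)=\rho\sum_{i\in S}\Big(\frac{\|W^i\|^2}{2\theta_i}+\frac{\theta_i}2\Big)+\lambda\sum_t\|v_t\|_1,\qquad h_0(x)=\rho\sum_{i\notin S}\|W^i\|.$$

Then $h\le h_0+q$. Both $q=\sum_tq_t(x_t)$ and $\tilde g=\sum_t\tilde g_t(x_t)$ separate over tasks.

Write $z=z_m$. Each task finds a vector $\delta_t$, supported on its local coordinates, such that

$$\langle\nabla\tilde g_t(z_t+\delta_t),\delta_t-e\rangle+q_t(z_t+\delta_t)-q_t(z_t+e)\le\mu\|e\|_p^2 \tag{3.4}$$

for every $e$ supported on those coordinates. Proposition 4.5 shows how to do this. The complete method is given in Algorithm 1.

```
Algorithm 1: VABA
Data: oracles for g_1, ..., g_T; L, R, ρ, λ, ε
Result: y
begin
    m ← tangent of g at 0;  y ← a minimizer of m + h on B;  Γ ← LR²
    while Γ > ε do
        while gap(m, y) > Γ/2 do
            compute z = z_m, θ, S and q
            for all tasks in parallel, find δ_t satisfying (3.4)
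            u ← z + δ;   m' ← max{m, tangent of g̃ at u}
            if P(m') − P(m) ≤ Γ/n then
                s ← u on the local coordinates, z_m' on the frozen rows
                y ← (1 − 1/n) y + s/n
            m ← m'
        Γ ← Γ/2
```

## 4 Analysis of VABA

We first bound the movement of the center in a serious step, and then derive the convergence rate.

### 4.1 Boundedness of the Movement of the Center

The first lemma concerns the general scheme. It adapts the integration-by-parts argument of [6, 13]. The clipping in $\chi$ removes the dependence on the dimension.

**Lemma 4.1.** *In a serious step, $\|\mathbb Ea(x_{m'})-\mathbb Ea(x_m)\|\le65\Lambda^2A/n$, where $a=(a_i)_i$.*

*Proof.* Put $b=a(x_{m'})-a(x_m)$ and $U=P_{m'}(\zeta)-P_m(\zeta)$. Then $U\ge0$ and $\mathbb EU\le\Gamma/n$. Each of $P_m$ and $P_{m'}$ varies by at most $\sigma A$, so $U\le\mathbb EU+2\sigma A$.

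The function $U$ is Lipschitz, and by the envelope theorem $\partial_iU=\sigma\chi'(\zeta_i)b_i$ almost everywhere. Gaussian integration by parts gives

$$\mathbb E\big[b_i\mathbf 1_{|\zeta_i|<\Lambda}\big]=\frac{2\Lambda}\sigma\,\mathbb E[\zeta_iU].$$

For every unit vector $\xi$,

$$\mathbb E[\langle\xi,\zeta\rangle U]\le\Lambda\,\mathbb EU+(\mathbb EU+2\sigma A)\,\mathbb E(\langle\xi,\zeta\rangle-\Lambda)_+\le\frac{2\Lambda\Gamma}n+2\sigma Ae^{-\Lambda^2/2}.$$

Since $\|b\|^2\le2A^2$, the Cauchy–Schwarz inequality also gives

$$\sum_i\big(\mathbb E[b_i\mathbf 1_{|\zeta_i|\ge\Lambda}]\big)^2\le2e^{-\Lambda^2/2}\,\mathbb E\|b\|^2\le4A^2e^{-\Lambda^2/2}.$$

Hence $\|\mathbb Eb\|\le64\Lambda^2A/n+A(4\Lambda e^{-\Lambda^2/2}+2e^{-\Lambda^2/4})$. The last bracket is at most $e^{-\Lambda}\le1/n$. □

In VABA this lemma controls only the lengths of the rows. The next proposition shows that a strong penalty controls their directions as well.

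**Proposition 4.2.** *Consider a serious step of VABA. Let $\theta'_i=\mathbb Ea_i(x_{m'})$. Let $\Delta_0$ be the part of $z_{m'}-z_m$ on the frozen rows, and $\Delta_t$ its part on the local coordinates of task $t$. Then*

$$\sum_{t=1}^T\|\Delta_t\|_p^2\le\frac{JR^2}n,\qquad \sum_{i\in S}\frac{(\theta_i'-\theta_i)^2}{\theta_i}\le\frac{J\tau}3 . \tag{4.1}$$

*Moreover, with implied constants independent of $C_1$,*

$$\|\Delta_0\|^2\lesssim\frac{R^2}{n^2}\ \ \text{(weak penalty)},\qquad \|\Delta_0\|^2\lesssim\frac{R^2}{n^2}+\frac{R\Gamma}{n\rho}\ \ \text{(strong penalty)}. \tag{4.2}$$

*Proof.* Write $W,v_t$ for the components of $x_m(\zeta)$ and $W',v_t'$ for those of $x_{m'}(\zeta)$. Let $r_i=\|W^i\|$, $r_i'=\|W'^i\|$ and $\bar r_i=\max\{r_i,r_i'\}$. Put

$$\omega_i=r_ir_i'-\langle W^i,W'^i\rangle,\qquad c_i=\mathbb E\frac{\|W'^i-W^i\|^2}{\bar r_i+\tau},\qquad \eta_i=\mathbb E\|W'^i-W^i\|.$$

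The Hessian of $w\mapsto\varphi(\|w\|)$ at $\|w\|=r$ has eigenvalues $\varphi''(r)$ and $\varphi'(r)/r$, both at least $1/(r+\tau)$. The Bregman distance $D_{\|\cdot\|}(W'^i,W^i)$ equals $\omega_i/r_i$ if $r_i>0$, and so is always at least $\omega_i/R$. Apply (F$_2$) to (3.1), use (F$_1$) and $m'\ge m$, and take expectations. We obtain

$$P(m')-P(m)\ \ge\ \frac\rho R\sum_i\mathbb E\omega_i+\frac\Gamma{128\Lambda R}\sum_ic_i+\frac{\Gamma}{32\Lambda R^2}\sum_t\mathbb E\|v_t'-v_t\|_p^2 . \tag{4.3}$$

This inequality holds for any two models $m\le m'$. In a serious step its left side is at most $\Gamma/n$, so $\sum_ic_i\le128\Lambda\tau$.

By Cauchy–Schwarz, $\eta_i^2\le c_i\,\mathbb E(\bar r_i+\tau)\le c_i(\theta_i+\eta_i+\tau)$. Hence $\eta_i^2\le2c_i(\theta_i+\tau)+c_i^2\le130\Lambda c_i(\theta_i+\tau)$, and

$$\sum_i\frac{\eta_i^2}{\theta_i+\tau}\le\frac{J\tau}6 .$$

The rows with $\theta_i\le\tau$ therefore satisfy $\sum\eta_i^2\le J\tau^2/3$, which proves (4.2) for a weak penalty.

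The rows in $S$ satisfy $\sum_S\eta_i^2/\theta_i\le J\tau/3$. This gives the second bound in (4.1), because $|\theta_i'-\theta_i|\le\eta_i$. Since $\sum_i\theta_i\le R$, it also gives $(\sum_S\eta_i)^2\le JR^2/(3n)$. By (F$_4$) and (4.3),

$$\sum_{t=1}^T\|\Delta_t\|_p^2\le2\Big(\sum_{i\in S}\eta_i\Big)^2+\frac{64\Lambda R^2}n\le\frac{JR^2}n .$$

It remains to prove (4.2) for a strong penalty. Apply (F$_2$) at a minimizer of $m+h$ over $\mathcal B$. This yields deterministic vectors $u_i$ with $\|u_i\|\le1$ such that, on $\mathcal B$, the excess of $m+h$ over its minimum is at least $\rho\sum_i(\|W^i\|-\langle u_i,W^i\rangle)$. Put

$$\alpha_i=(r_i-\langle u_i,W^i\rangle)+(r_i'-\langle u_i,W'^i\rangle).$$

By (3.2) and $m\le m'$, we have $\rho\sum_i\mathbb E\alpha_i\le\Gamma/8+\Gamma/8+\Gamma/n\le\Gamma$.

Fix $i$ and $\zeta$ with $\bar r_i>0$, and let $\hat w$ be the unit vector along the longer of $W^i$ and $W'^i$. Direct expansion gives

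$$\|W'^i-W^i-(r_i'-r_i)\hat w\|^2=\frac{2\min\{r_i,r_i'\}}{\bar r_i}\,\omega_i\le2\omega_i,\qquad \|\hat w-u_i\|^2\le2-2\langle u_i,\hat w\rangle\le\frac{2\alpha_i}{\bar r_i}.$$

Considering the cases $\bar r_i\le\tau$ and $\bar r_i>\tau$, we also have

$$\frac{(r_i'-r_i)^2}{\bar r_i}\le\tau+\frac{2\|W'^i-W^i\|^2}{\bar r_i+\tau}.$$

Now split $(r_i'-r_i)\hat w=(r_i'-r_i)u_i+(r_i'-r_i)(\hat w-u_i)$ and take expectations. Outcomes with $\bar r_i=0$ contribute nothing, so Cauchy–Schwarz yields

$$\|\mathbb E(W'^i-W^i)\|\le|\theta_i'-\theta_i|+\sqrt{2\mathbb E\omega_i}+\sqrt{2(\tau+2c_i)\,\mathbb E\alpha_i}.$$

We square and sum over $i$. The first terms contribute $\lesssim R^2/n^2$ by Lemma 4.1. The second terms contribute $\lesssim R\Gamma/(n\rho)$ by (4.3). The third terms contribute $\lesssim\tau\Gamma/\rho=R\Gamma/(n\rho)$, because $c_i\lesssim\tau$. □

### 4.2 Convergence Analysis

We begin by counting the steps of the general scheme.

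**Lemma 4.3.** *If every serious step satisfies (3.3), then a stage has at most $3n$ steps. If $m_0$ is its first model, then $P(m)\le P(m_0)+\Gamma$ at the start of each step.*

*Proof.* Let $y_0$ be the first point of the stage. Consider the steps $(m,y)\to(m',y')$ after which the gap still exceeds $\Gamma/2$, and put $l'=\min_{\mathcal B}(m'+h)$. If such a step is serious, then the definition of $\tilde g$, the convexity of $h$, (3.3) and (3.2) give

$$F(y')\le(1-\tfrac1n)F(y)+\tfrac1n(l'+\Gamma/4). \tag{4.4}$$

As $l'+\Gamma/4<F(y')$, this implies $F(y')\le F(y)$. Hence after each of the steps considered,

$$P(m')\le l'+\Gamma/8\le F(y')\le F(y_0)\le P(m_0)+\Gamma .$$

So fewer than $n$ of them are null.

Null steps do not increase the gap. By (4.4), a serious step multiplies $\operatorname{gap}-\Gamma/4$ by at most $1-1/n$. Since $\frac34e^{-2}<\frac14$, fewer than $2n$ of the steps considered are serious. □

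The next proposition is the single-task rate of [11, 12]. We include a proof because we need it with a composite term and without dependence on the dimension.

**Proposition 4.4.** *Let $g$ be convex and $\beta$-smooth, let $h$ be a known finite convex function, and let $\mathcal B$ be a compact convex subset of a given $\ell_p$ ball of radius $r$. If $\beta r^2/\gamma\le e^\Lambda$, then $\lesssim(1+\beta r^2/\gamma)^{1/3}$ oracle calls yield $y$ with $(g+h)(y)\le\min_{\mathcal B}(g+h)+\gamma$.*

*Proof.* Translate the center of the ball to $0$. Run the general scheme from $\Gamma=\beta r^2/2$ until $\Gamma\le\gamma$, which takes $\lesssim1$ stages. With a large absolute constant $C_2$, use

$$n=\lceil\Lambda^{C_2}(1+\beta r^2/\gamma)^{1/3}\rceil,\qquad \psi(x)=\frac{\Gamma\|x\|^2}{16r^2},\qquad a_i^\pm(x)=(\pm x_i-\tau_0)_+,\qquad \tau_0=\frac r{n^2}.$$

On $\mathcal B$ we have $\sum_i(a_i^++a_i^-)\le\tau_0^{1-p}r^p=rn^{2/\Lambda}\le e^2r$, so we may take $A=e^2r$. Also $\|x-a^+(x)+a^-(x)\|^2\le\tau_0^{2-p}r^p\le e^2r^2/n^2$. Lemma 4.1 therefore gives $\|z_{m'}-z_m\|\lesssim r/n$ in a serious step.

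Choose $u=z_m$ and $s=z_{m'}$. By (F$_3$) and (3.2),

$$\tilde g(s)+h(s)\le\mathbb E(m'+h)(x_{m'})+\frac\beta{2n}\|z_{m'}-z_m\|^2 .$$

The last term is $\lesssim\beta r^2/n^3$, hence at most $\gamma/8\le\Gamma/8$ when $C_2$ is large. Thus (3.3) holds and Lemma 4.3 applies. Each step uses at most two oracle calls. □

We do not know how the movement in (4.1) is distributed among the tasks. The local solver therefore works to a relative accuracy, in the spirit of [14], and needs no radius.

**Proposition 4.5.** *Let $f$ be convex and $\beta$-smooth, let $q$ be a known finite convex function, and let $\mu>0$ satisfy $4\Lambda\beta/\mu\le e^\Lambda$. Then $\lesssim(1+\beta/\mu)^{1/3}$ oracle calls yield $\delta$ such that*

$$\langle\nabla f(\delta),\delta-e\rangle+q(\delta)-q(e)\le\mu\|e\|_p^2\qquad\text{for all }e .$$

*Proof.* Let $H=q+\frac\mu2\|\cdot\|_p^2$. By (F$_1$) it is $\nu$-strongly convex in $\|\cdot\|_p$, where $\nu=\mu/\Lambda$. Put $\kappa=\beta/\nu$. Let $\delta^*$ minimize $f+H$, and let $\delta^0$ minimize $\langle\nabla f(0),\cdot\rangle+H$.

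By (F$_3$), the point $\delta^0$ minimizes $f+H$ up to the known error $\gamma_0=\frac\beta2\|\delta^0\|_p^2$. Strong monotonicity of $\partial H$ gives

$$\nu\|\delta^*-\delta^0\|_p^2\le\langle\nabla f(0)-\nabla f(\delta^*),\delta^*-\delta^0\rangle\le\beta\|\delta^*\|_p\|\delta^*-\delta^0\|_p ,$$

so $\|\delta^0\|_p\le(1+\kappa)\|\delta^*\|_p$.

If a point has error at most $\gamma>0$, then $\delta^*$ lies in the $\ell_p$ ball of radius $\sqrt{2\gamma/\nu}$ around it. On this ball, Proposition 4.4 reduces the error to $\gamma/2$ with $\lesssim(1+4\kappa)^{1/3}$ calls. After $O(\log(2+\kappa))$ repetitions (none if $\gamma_0=0$), we have a point $\delta$ whose error bound $\gamma$ satisfies $(1+3\kappa)\gamma\le\nu\|\delta^*\|_p^2/16$. Then $\|\delta-\delta^*\|_p\le\|\delta^*\|_p/2$, and consequently

$$(1+3\beta/\mu)\gamma\le\tfrac\mu4\|\delta\|_p^2. \tag{4.5}$$

Use the subgradient $-\nabla f(\delta^*)$ of $H$ at $\delta^*$. The error of $\delta$ is $D_f(\delta,\delta^*)+D_H(\delta,\delta^*)$, so each term is at most $\gamma$. Hence $\|\nabla f(\delta)-\nabla f(\delta^*)\|\le\sqrt{2\beta\gamma}$ by (F$_3$), and

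$$\langle\nabla f(\delta^*),\delta-e\rangle+H(\delta)-H(e)=D_H(\delta,\delta^*)-D_H(e,\delta^*)\le\gamma .$$

Combining these two bounds, we get

$$\begin{aligned}\langle\nabla f(\delta),\delta-e\rangle+q(\delta)-q(e)&\le\tfrac\mu2(\|e\|_p^2-\|\delta\|_p^2)+\gamma+\sqrt{2\beta\gamma}\,(\|\delta\|_p+\|e\|_p)\\&\le\mu\|e\|_p^2-\tfrac\mu4\|\delta\|_p^2+(1+3\beta/\mu)\gamma .\end{aligned}$$

The claim follows from (4.5). □

We can now prove the main upper bound.

**Theorem 4.6.** *For all $T,d,d',\rho,\lambda$, VABA returns an $\varepsilon$-solution of (1.1) after $\lesssim K^{1/3}$ steps and $\lesssim K^{4/9}$ rounds. Moreover, an $\varepsilon$-solution can be found deterministically in*

$$\lesssim\min\{(TK)^{1/3},\,K^{4/9}\}$$

*rounds.*

*Proof.* Since $\|x\|^2\le2R^2$ on $\mathcal B$, the initial gap is at most $LR^2$. We verify (3.3) for a serious step, recalling that $\Gamma>\varepsilon$. Write $z'=z_{m'}$. There are three error terms.

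First, $s-u=\Delta_0$, so $\tilde g(s)\le\ell(s)+\frac L{2n}\|\Delta_0\|^2$. A strong penalty satisfies $LR/\rho<K^{2/3}$. In both regimes, (4.2) therefore shows that the last term is $\lesssim\Gamma(K/n^3+K^{2/3}/n^2)$. For large $C_1$,

$$\tilde g(s)\le\ell(s)+\Gamma/24. \tag{4.6}$$

Second, $s$ and $z'$ agree on the frozen rows. Summing (3.4) over the tasks with $e=\Delta_t$ and using (4.1), we get

$$(\ell+q+h_0)(s)-(\ell+q+h_0)(z')\le\mu\sum_{t=1}^T\|\Delta_t\|_p^2\le\varepsilon/24. \tag{4.7}$$

Third, row $i$ of $z'$ has norm at most $\theta_i'$, and $\frac{\theta_i'^2}{2\theta_i}+\frac{\theta_i}2=\theta_i'+\frac{(\theta_i'-\theta_i)^2}{2\theta_i}$. By Jensen's inequality,

$$(\ell+q+h_0)(z')\le\mathbb E(m'+h)(x_{m'})+\rho\sum_{i\in S}\frac{(\theta_i'-\theta_i)^2}{2\theta_i}. \tag{4.8}$$

For a strong penalty the last sum is empty. For a weak penalty we have $\rho R\le\varepsilon K^{1/3}$, so by (4.1) the last term is at most $\varepsilon JK^{1/3}/(6n)$. This is at most $\varepsilon/24$ for large $C_1$.

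Since $h\le q+h_0$, inequalities (4.6)–(4.8) give (3.3). By Lemma 4.3, each of the $\lesssim1$ stages has at most $3n\lesssim K^{1/3}$ steps. The final gap is at most $\varepsilon$, and $\min_{\mathcal B}F=\min F$.

To obtain (3.4), task $t$ applies Proposition 4.5 to $\tilde g_t(z_t+\cdot)$ and $q_t(z_t+\cdot)$ on its local coordinates, with $\beta=L/n$. Here $\beta/\mu=24JK/n^2\lesssim K^{1/3}$, so the task makes $\lesssim K^{1/9}$ calls. The tasks work in parallel. The total number of rounds is therefore $\lesssim K^{1/3}K^{1/9}=K^{4/9}$.

Finally, suppose $T\le K^{1/3}$. By (F$_4$), $\mathcal B$ lies in the entrywise $\ell_1$ ball of radius $2\sqrt TR$. Proposition 4.4, applied to the whole problem, then uses $\lesssim(TK)^{1/3}$ rounds. □

## 5 Optimality and Applications

In this section we show that Theorem 4.6 is optimal up to logarithms. We then identify cases in which the single-task rate is attained.

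### 5.1 A Matching Lower Bound

**Theorem 5.1.** *There are absolute constants $c,K_0>0$ with the following property. Let $K\ge K_0$, $T\ge1$, $\lambda\ge0$ and $\rho\ge LRK^{-1/3}$. Then there are dimensions $d,d'$ such that every randomized algorithm using at most*

$$c\,\min\{(TK)^{1/3},\,K^{4/9}\}$$

*rounds fails, with probability at least $3/4$, to return an $\varepsilon$-solution on some instance of (1.1)–(1.2).*

*With $cK^{1/3}$ in place of this bound, the statement holds for every $\rho\ge0$, even with $d'=0$.*

The condition on $\rho$ is equivalent to $\varepsilon\le\rho^3/(L^2R)$. It thus holds for every fixed $\rho>0$ once $\varepsilon$ is small.

The proof uses Nesterov's chain [16], with links hidden from randomized queries in the manner of [7, 18]. Here the chain passes through the tasks one after another, and the $\ell_{2,1}$ penalty itself carries it from each task to the next.

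*Proof.* The symbols introduced in this proof are local to it. Put

$$b=\min\{T,\lfloor K^{1/3}/20\rfloor\},\qquad a=\lfloor(K/b^2)^{1/3}/20\rfloor,\qquad M=ab+b-1,\qquad \delta=\frac1{2M+4}.$$

For large $K_0$ we have $b\ge1$, $a\ge2$ and $M-1\ge c\min\{(TK)^{1/3},K^{4/9}\}$. We show that $M-1$ rounds do not suffice.

*The instance.* Arrange $M$ nodes in a path: $a$ private nodes of task 1, a junction, $a$ private nodes of task 2, a junction, and so on up to task $b$. Let $D$ be a large integer.

- A private node of task $t$ is a block of $D$ coordinates of $v_t$. Its scale is $s_k=R/(a\sqrt b)$.
- A junction is a block of $D$ rows of $W$. Each of its two adjacent tasks holds a copy of it, namely that task's own entries in these rows. Its scale is $s_k=R/(2b)$.

Distinct nodes use disjoint coordinates. A block is *normalized* by dividing it by $s_k$. Each node $k$ has a hidden index $\pi_k\in\{1,\dots,D\}$.

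For $1\le k<M$, exactly one task holds both node $k$ and node $k+1$. Let $(\xi,\xi')$ be its two normalized blocks, and let $\gamma_k=\frac L2\min\{s_k,s_{k+1}\}^2$. Link $k$ is the function

$$E_k=\frac{\gamma_k}2\operatorname{dist}^2\big((\xi,\xi'),C_k\big),\qquad C_k=\big\{\|(\xi,\xi')\|\le2,\ \ \xi_{\pi_k}-\xi'_{\pi_{k+1}}\le\delta\big\}.$$

Link 0 belongs to task 1. It is $E_0=\frac{\gamma_0}2(1-\xi_{\pi_1})_+^2$, where $\xi$ is the first normalized block and $\gamma_0=Ls_1^2/2$.

For $t\le b$, let $g_t$ be the sum of the links of task $t$, minus $\lambda$ times the sum of the entries of $v_t$, minus $\rho/\sqrt2$ times the sum of its junction entries. For $t>b$, let $g_t=0$. Each link is convex and $(L/2)$-smooth, and links of equal parity involve disjoint coordinates. Hence each $g_t$ is convex and $L$-smooth.

The objective $F$ is a sum of nonnegative terms. These are the links, the terms $\lambda(|v_{t,i}|-v_{t,i})$, and, for each row $i$ of the junction between tasks $t$ and $t+1$, the term

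$$\rho\Big(\|W^i\|-\frac{w_{t,i}+w_{t+1,i}}{\sqrt2}\Big). \tag{5.1}$$

All these terms vanish when every normalized copy of each node $k$ is the $\pi_k$-th unit vector and all other entries are zero. At that point $\|W\|_{2,1}=\sqrt2(b-1)R/(2b)\le R$ and $\sum_t\|v_t\|_1^2=R^2$. Thus $\min F=0$ is attained in $\mathcal B$.

*A round reveals only one node.* Draw the $\pi_k$ independently and uniformly, and fix the random bits of the algorithm. The *blank* version of link $k\ge1$ replaces $C_k$ by the ball of radius 2.

Project $(\xi,\xi')$ onto this ball. If both hidden entries of the projection have absolute value at most $\delta/2$, then it lies in $C_k$ and is also the projection onto $C_k$. In that case the true and blank links have the same value and gradient. At most $16/\delta^2$ entries of the projection exceed $\delta/2$ in absolute value.

Consider an auxiliary run in which round $j$ is answered with all links $k\ge j$ blank. By induction, its $j$-th query depends only on $\pi_1,\dots,\pi_{j-1}$. A union bound shows that the auxiliary and true runs coincide, except with probability at most $16M^2/(\delta^2D)$.

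The auxiliary output is independent of $\pi_M$. So, except with probability at most $1/(\delta^2D)$, its last normalized block $\xi$ satisfies

$$|\xi_{\pi_M}|\le\delta\|\xi\|. \tag{5.2}$$

For large $D$, the true output therefore satisfies (5.2) with probability at least $3/4$. By averaging, the same holds for some fixed $\pi$ over the random bits alone.

*A point satisfying (5.2) is not an $\varepsilon$-solution.* Define

$$\Omega=\sum_{k=0}^{M-1}\frac1{\gamma_k}+\sum_{\text{junctions }k}\frac1{\rho s_k}.$$

By our choice of $a$ and $b$ and the assumption on $\rho$,

$$\Omega\le\frac4L\sum_{k=1}^M\frac1{s_k^2}+\frac{2b^2}{\rho R}\le\frac{4a^3b^2+16b^3+2b^2K^{1/3}}{LR^2}\le\frac1{100\,\varepsilon}.$$

Suppose that $x$ satisfies (5.2) and $F(x)\le\varepsilon$. The squared distance in link $k$ is $2E_k/\gamma_k\le2\varepsilon\Omega\le1$. Hence every normalized block has norm at most 3.

We follow the normalized hidden entry along the path. At the first node it is at least $1-\sqrt{2E_0/\gamma_0}$. Across link $k$ it falls by at most $\delta+2\sqrt{E_k/\gamma_k}$.

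At a junction $k$, let $\alpha,\alpha'$ be its two copies, and let $E_k'$ be the term (5.1) of the hidden row. Put $r=\sqrt{\alpha^2+\alpha'^2}\le3\sqrt2$ and $u=(\alpha+\alpha')/\sqrt2\le r$. Then $E_k'\ge\rho s_k(r-u)$, so

$$(\alpha-\alpha')^2=2(r+u)(r-u)\le\frac{17E_k'}{\rho s_k}.$$

At the last node the hidden entry is at most $3\delta$, by (5.2). Adding up the falls and applying Cauchy–Schwarz, we get

$$1\le(M+2)\delta+\sqrt{17\,F(x)\,\Omega}\le\tfrac12+\sqrt{0.17}<1,$$

a contradiction.

For the last assertion take $b=1$, so that there are no junctions and no condition on $\rho$. Place the nodes in $w_1$ instead of $v_1$, and use the linear term $-\rho\sum_iw_{1,i}$. The rest of the argument is unchanged. □

Theorems 4.6 and 5.1 together give (1.3).

### 5.2 Multitask Regression and Joint Splice-site Recognition

Both applications in [1] have $d'=0$ and $g_t(w)=\mathcal L_t(X_tw)$. Here $X_t$ is the data matrix of task $t$, and $\mathcal L_t$ is the known squared or logistic loss. For such *linear predictors*, we let a round consist of one product with each $X_t$ and one with each $X_t^\top$, which is the cost of one gradient.

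**Theorem 5.2.** *For any number of tasks, an $\varepsilon$-solution can be found in $\lesssim K^{1/3}$ rounds in each of the following cases:*

1. *$\rho=0$, with arbitrary smooth convex losses;*
2. *$d'=0$ and $\rho>LRK^{-2/3}$, with arbitrary smooth convex losses;*
3. *$d'=0$ and any $\rho\ge0$, with linear predictors.*

*Proof.* In case 1, apply Proposition 4.5 to each task with $f=g_t$, $q=\lambda\|v_t\|_1$ and $\mu=\varepsilon/(4R^2)$. Take $e=x_t^*$ for a minimizer $x^*\in\mathcal B$. By convexity and (F$_4$), the total error is at most $\mu\sum_t\|x_t^*\|_1^2\le\varepsilon$.

In case 2 there are no local coordinates, so each step of VABA takes at most two rounds.

In case 3 we query the columns of the large features, as Ouyang [17] does for a single quadratic. One round reveals column $i$ of every $X_t$. Once $X_ty_t$, $X_tz_t$ and the columns indexed by $S$ are known, (3.4) can be solved without further rounds. It remains to show that $\lesssim n$ rows ever belong to $S$ during a stage.

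Let $m_0\le m_1\le\cdots$ be the at most $3n$ models at which the steps of the stage start. Let $\theta^j$ be their mean row norms, and put $\xi_i^j=\sqrt{\theta_i^j+\tau}$. For $j<k$, define $c_i$ and $\eta_i$ from the pair $(m_j,m_k)$ as in Proposition 4.2. Cauchy–Schwarz gives $\eta_i^2\le c_i(\theta_i^j+\theta_i^k+\tau)$, so $(\xi_i^k-\xi_i^j)^2\le c_i$. By (4.3),

$$\|\xi^k-\xi^j\|^2\le128\Lambda R\,\frac{P(m_k)-P(m_j)}\Gamma .$$

We now use the dyadic argument of Rademacher and Menshov. Each interval $[0,j]$ is a union of at most $1+\log_2(3n)$ dyadic intervals. By Lemma 4.3, the increments of $P$ over the dyadic intervals of any one length sum to at most $\Gamma$. Cauchy–Schwarz therefore gives

$$\sum_i\max_j(\xi_i^j-\xi_i^0)^2\le128\Lambda R\,\big(1+\log_2(3n)\big)^2\lesssim R .$$

At most $2n$ rows have $\theta_i^0>\tau/2$. Any other row that enters $S$ contributes at least $(\sqrt2-\sqrt{3/2})^2\tau$ to this sum. There are thus $\lesssim R/\tau=n$ such rows. □

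Cases 1 and 2 are optimal up to logarithms by Theorem 5.1. For deterministic methods, the exponent in case 3 cannot be improved even when $T=1$ and $\rho=0$. Indeed, the lower bound $\Omega(L\|x^*\|^2/N^2)$ for least squares [15] holds in dimension $O(N)$, where $\|x^*\|_1^2=O(N)\|x^*\|^2$.

## 6 Conclusions

We have determined, up to logarithmic factors, the first-order complexity of $\ell_{2,1}$-regularized multitask learning with shared and task-specific coefficients. The optimal worst-case error is $LR^2\min\{T/N^3,N^{-9/4}\}$, so the accelerated rate $N^{-2}$ is suboptimal for every number of tasks. The exponent $9/4$ arises from the interaction between feature sharing and task-specific coefficients. The exponent is $3$ for uncoupled tasks, and also for the multitask lasso and multitask logistic regression.

Two questions remain open. The first concerns very small penalties: Theorem 5.1 requires $\rho\ge LRK^{-1/3}$, and we have not determined the dependence on $\rho$ below this threshold. In particular, for general smooth losses with $d'=0$, many tasks and $0<\rho\le LRK^{-2/3}$, our bounds only place the complexity between $K^{1/3}$ and $K^{4/9}$. The second is whether these rates can be attained with iterations as cheap as those of VAGA.
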